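# A Collision Test for Passive Rendering with Nonlinear and Force-Limited Series Damped Elastic Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A damper across the spring of a series elastic actuator permits passive rendering of stiffness above that of the spring. It also transmits impacts, and mechanically limiting its force has been recommended as a remedy. We study what such hardware can render passively. The robot has any number of joints, each with its own spring and damper, both possibly nonlinear. The virtual environment is a potential with Lipschitz gradient on a box, to be reproduced in steady state. The controller may be any causal law whose torque grows at most linearly with positions and velocities, which includes every law acting through a torque-limited motor.

We prove that a passively renderable potential must pass a *collision test*: from any equilibrium, it cannot rise by more than the work the hardware can absorb in the same displacement made instantaneously. The dampers enter this test only through their force limits. For an exactly known, delay-free plant with at most one force-limited damper, passing the test with a margin is also sufficient. With $m\ge2$ force-limited dampers it is not sufficient in general. It becomes sufficient when the limits are halved, provided those joints have linear springs, while no factor above $m/(2m-1)$ works. Hence $1/2$ is the best factor valid for all $m$. Consequences include a pointwise stiffness test for robots without force limiters and, for one joint with a linear spring, sharp stiffness limits and a two-port passive controller with an optimal range of stiffly transmitted forces.

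## I. Introduction

Passivity is the usual guarantee that a robot remains stable in contact with unknown operators and environments [1]. Series elastic actuation (SEA) [2] makes accurate force control and soft impacts possible, but passivity then keeps the rendered stiffness from exceeding that of the physical spring [3]–[6].

Mengilli, Caliskan, Orhan and Patoglu [7] analyzed series damped elastic actuation (SDEA), in which a damper acts in parallel with the spring. For one linear joint under velocity-sourced impedance control (VSIC), they proved that two-port passivity requires this damper, and showed that it lets the virtual stiffness exceed the physical one. They also observed that the damper raises impact forces. Following [8], they suggested limiting its force mechanically, for instance with a slip clutch.

That suggestion lies outside their analysis, because a clutch makes the plant nonlinear. Stiffening springs, unilateral walls and Cartesian environments on a multi-joint arm are nonlinear as well. The underlying design question does not refer to a control architecture: given the springs and the dampers, which virtual environments can be rendered passively?

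*Contributions:* We address this question for conservative environments rendered in steady state, over all causal controllers that obey a linear growth bound on the torque. Theorem 3 shows the following.

1. One inequality, the collision test, is necessary for any number of joints.
2. With a margin, it is sufficient if at most one damper is force-limited. The proof constructs the controller.
3. If several dampers are force-limited and their springs are linear, the test with a margin is sufficient after the limits are halved.
4. Some reduction is unavoidable already for two such dampers, and $1/2$ is the best factor that does not depend on their number.

We then derive which joints need dampers, how strong the clutch of a single joint must be for a given virtual wall, and over what force range such a joint can be coupled stiffly to every passive environment.

*Outline:* Section II reviews earlier work and Section III lists the tools. Section IV defines the model. Section V states the main theorem, and Sections VI and VII apply it. Sections VIII and IX discuss the results and conclude. The longer proofs are in the Appendix.

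## II. Related Work

### A. Stiffness Limits of SEA and SDEA

Vallery *et al.* [3] found the physical stiffness bound under VSIC. Calanca *et al.* [4] established it for several other architectures, and Tosun and Patoglu [5] gave exact passivity conditions for VSIC.

The closest work besides [7] is that of Kenanoglu and Patoglu [6]. They proved that no causal controller lets an SEA passively render a spring stiffer than its own, and that linear controllers for SDEA can relax this bound. They later studied the inherent damping of the elastic element [9]. These works concern one linear joint and linear environments. For our controller class, the physical stiffness bound is the simplest case of Theorem 3(a).

### B. Multi-Joint Robots and Nonlinear Dissipation

Ott *et al.* [10] obtained passive impedance control of flexible-joint robots by shaping a potential of the motor positions. Our treatment of undamped joints follows this idea. Kim *et al.* [8] and Keppler *et al.* [11] exploited the fact that a parallel damper lowers the relative degree of the force dynamics. We use the same fact to command a force through the damper. These works design particular controllers and do not characterize all renderable environments.

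For rigid haptic devices, Abbott and Okamura [12] bounded the passive wall stiffness by twice the Coulomb friction divided by the encoder resolution. Equation (8) below has a similar form, but the length in it is the whole stroke.

### C. Origins of the Methods

Lemma 1 uses the infimum of the supplied energy, as in Willems' theory of dissipative systems [13]. Without dampers, the collision test is the $c$-concavity condition of optimal transport [14], with the spring energy as the cost. Our storage function combines the associated $c$-transform with a Lipschitz envelope [15]. The virtual coupler of Section VI follows the scheme of [16], [17].

## III. Preliminaries

A *box* is a product of compact intervals of positive length. We write $\operatorname{sat}(s)=\max\{-1,\min\{s,1\}\}$ and $s_+=\max\{s,0\}$, and set $\infty\cdot0=0$. Besides Gronwall's inequality, Rademacher's theorem and LaSalle's invariance principle, we use two known results.

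**Theorem 1 (Danskin [18]).** Let $J(y,\pi)$ be continuously differentiable, with $y$ in a compact set and $\pi$ in an open set. If $J(\cdot,\pi)$ has a unique maximizer $\hat y(\pi)$ for each $\pi$, then $\max_yJ(y,\pi)$ is continuously differentiable, with gradient $\nabla_\pi J(\hat y(\pi),\pi)$.

**Theorem 2 (Gale–Nikaido [19]; Moré–Rheinboldt [20]).** Let $G$ be continuously differentiable on a box, and let all principal minors of its Jacobian be positive there. Then for any $y\ne y'$ in the box, $(y_i'-y_i)(G_i(y')-G_i(y))>0$ for some $i$.

## IV. System Description

### A. Uncontrolled Plant

The robot has $n$ joints, with link positions $q$, motor positions $\theta$ and deflections $\delta=q-\theta$. The interaction forces $F$ and motor torques $u$ satisfy

$$
F_i=U_i'(\delta_i)+d_i(\dot\delta_i),\qquad M_i\ddot\theta_i+B_i\dot\theta_i=u_i+F_i, \tag{1}
$$

where $M_i>0$ and $B_i\ge0$. We assume the following throughout.

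- **Springs.** Each $U_i$ is $C^2$, with $0<K_{\min}\le U_i''\le K_{\max}$. A spring is *linear* if $U_i(s)=K_is^2/2$.
- **Dampers.** Each $d_i$ is odd, nondecreasing and Lipschitz. Its *force limit* is $\bar F_i=\sup d_i\in[0,\infty]$. If $\bar F_i>0$, there is an odd, increasing, locally Lipschitz function $r_i$ on $(-\bar F_i,\bar F_i)$ with $d_i(r_i(c))=c$.

Joint $i$ is *undamped* if $\bar F_i=0$, *limited* if $0<\bar F_i<\infty$, and *unlimited* if $\bar F_i=\infty$. The number of limited joints is $m$. The damper $d(v)=B_fv$ of [7] is unlimited. In series with a slip clutch it becomes the limited damper $d(v)=\bar F\operatorname{sat}(B_fv/\bar F)$.

### B. Admissible Controllers

The workspace is a box $Q$. A *motion* is a continuous, piecewise $C^1$ curve in $Q$ that starts at a given point $q^0$. A *controller* assigns to each motion a motor trajectory $\theta$, with fixed initial values and locally absolutely continuous $\dot\theta$. It is causal: motions that agree up to time $t$ give motor trajectories that agree up to time $t$.

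A controller is *admissible* if there is a constant $L$ such that, for every motion,

$$
|\ddot\theta|\le L\,(1+|\theta|+|\dot\theta|+|\dot q|)\quad\text{almost everywhere.} \tag{2}
$$

By (1), this is equivalent to a bound of the same form on $u$. Every control law acting through a torque-limited motor is therefore admissible, including adaptive, switching, sampled and delayed laws. Ideal acceleration feedback without saturation [4] is excluded.

### C. Passive Rendering

The virtual environment is a potential $V$ with Lipschitz gradient on a neighborhood of the boxes considered. It need not be convex, and it may couple all the joints.

**Definition 1.** A controller *passively renders* $V$ on $Q$ if:

1. $\int_0^tF\cdot\dot q\,ds$ is bounded below, uniformly over all motions and times;
2. $F(t)\to\nabla V(\bar q)$ for every motion that is eventually constant at $\bar q$.

The potential is *passively renderable* on $Q$ if some admissible controller does so.

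### D. Simplifying Assumptions

As in [7], the link inertia is counted with the operator, and motor friction is linear. The sufficiency results use exact knowledge of (1) and undelayed positions and velocities, and start from rest at equilibrium. The necessity results place no restriction on what the controller knows about the past.

## V. Passivity of SDEA under All Admissible Controllers

Let $\delta_i^*(q)=(U_i')^{-1}(\partial_iV(q))$ be the deflection that carries the desired force at $q$. Let

$$W_i(s,h)=U_i(s+h)-U_i(s)$$

be the work that takes spring $i$ from deflection $s$ to $s+h$. The bounds on $U_i''$ imply that

$$
W_i(s,h)-W_i(s',h)=k\,(s-s')\,h\quad\text{for some }k\in[K_{\min},K_{\max}]. \tag{3}
$$

**Definition 2 (Collision test).** For $\gamma>0$ and $\mu\ge0$, the potential $V$ *passes* $\mathrm T(\gamma,\mu)$ on a box if, for all $q$ and $q+h$ in that box,

$$
V(q+h)-V(q)\le\sum_{i=1}^n\Big[W_i(\delta_i^*(q),h_i)+\gamma\bar F_i|h_i|\Big]-\mu|h|^2. \tag{4}
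$$

For linear springs, $\mathrm T(1,0)$ reads

$$
V(q+h)-V(q)-\nabla V(q)\cdot h\le\sum_i\Big[\tfrac12K_ih_i^2+\bar F_i|h_i|\Big]. \tag{5}
$$

The first lemma says that the operator can exhaust any energy reserve of the controller. The second bounds the cost of a collision.

**Lemma 1.** Let an admissible controller passively render $V$ on $Q$. For every $\bar q\in Q$ and $\varepsilon>0$, there is a motion up to some time $t_0$, with $q(t_0)=\bar q$ and $|\delta(t_0)-\delta^*(\bar q)|\le\varepsilon$, such that every continuation satisfies

$$
\int_{t_0}^tF\cdot\dot q\,ds\ge V(q(t))-V(\bar q)-\varepsilon. \tag{6}
$$

**Lemma 2.** Under an admissible controller, continue any motion from time $t_0$ by a displacement $h$, made at constant velocity in time $T$. As $T\to0$, the upper limit of the work is at most $\sum_i[W_i(\delta_i(t_0),h_i)+\bar F_i|h_i|]$.

**Theorem 3.** Consider the plant (1), and let $Q'$ denote a box that contains $Q$ in its interior.

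**(a)** If $V$ is passively renderable on $Q$, then it passes $\mathrm T(1,0)$ on $Q$.

**(b)** Let $m\le1$. If $V$ passes $\mathrm T(\gamma,\mu)$ on $Q'$ for some $\gamma<1$ and $\mu>0$, then it is passively renderable on $Q$.

**(c)** Let $m$ be arbitrary, and let the limited joints have linear springs. If $V$ passes $\mathrm T(\gamma,\mu)$ on $Q'$ for some $\gamma<1/2$ and $\mu>0$, then it is passively renderable on $Q$.

**(d)** Let $m\ge2$ and $\gamma>m/(2m-1)$. There are a robot with $m$ joints, all limited and with linear springs, boxes $Q$ and $Q'$, and a smooth $V$ that passes $\mathrm T(\gamma,\mu)$ on $Q'$ with $\mu>0$ but is not passively renderable on $Q$.

The controllers in (b) and (c) are time invariant and satisfy

$$
\int_0^tF\cdot\dot q\,ds\ge V(q(t))-V(q^0). \tag{7}
$$

The one in (b) has no internal state, and the one in (c) has $m$ internal states.

*Proof:* See the Appendix, which also proves the two lemmas.

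**Remark 1.** The viscosity of a damper does not appear in (4). For $m\le1$, damper laws with the same force limits admit the same environments, apart from those that pass the test without margin.

**Remark 2.** The controllers command the motor velocity $\dot\theta_i=-r_i(c)$ at a damped joint. The damper force is then $c+[d_i(\dot q_i-\dot\theta_i)-d_i(-\dot\theta_i)]$, and the bracket only dissipates. The damper thus acts as a direct-drive actuator of capacity $\bar F_i$, but using it moves the anchor of the spring. In (d), the operator exploits this side effect. While barely moving, the operator loads the springs one after another, from the slowest joint to the fastest, and then collides.

Without limited joints, the test can be checked point by point, even for nonlinear springs. Let $y$ denote the undamped coordinates of $q$, and for $V\in C^2$ define

$$H(q)=\operatorname{diag}\big(U_i''(\delta_i^*(q))\big)_{i\text{ undamped}}-\nabla_{yy}^2V(q).$$

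**Corollary 1.** Let $V$ be $C^2$. If $V$ is passively renderable on $Q$, then $H\succeq0$ on $Q$. Conversely, if $m=0$ and $H\succ0$ on $Q$, then $V$ is passively renderable on $Q$. In particular, every $V$ is passively renderable when all joints are unlimited.

*Proof:* See the Appendix.

## VI. Performance Analysis of Force-Limited SDEA

This section concerns one joint with a linear spring $K$ and a finite force limit $\bar F$.

### A. Virtual Springs and Walls

**Corollary 2.** Each of the following conditions is necessary for passive rendering, and sufficient when the inequality is strict.

(a) For the spring $V=K_vq^2/2$ on a stroke of length $\ell$,

$$K_v\le K+2\bar F/\ell. \tag{8}$$

(b) For the wall $V=K_vq_+^2/2$, $K_v>0$, with largest force $\tau>0$, on $Q=[-\ell_0,\tau/K_v]$ with $\ell_0\ge\tau/K$,

$$K_v\,(1-\bar F/\tau)_+^2\le K. \tag{9}$$

*Proof:* We show that each condition is equivalent to (5). Strict inequalities survive small changes of $K$, $\bar F$ and the workspace, so Theorem 3(a) and (b) then give the result.

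In (a), test (5) is $(K_v-K)h^2/2\le\bar F|h|$ for $|h|\le\ell$, which is (8).

In (b), $|V'(q+s)-V'(q)|\le\min\{K_v|s|,\tau\}$. The left side of (5) is therefore at most $\max_{0\le t\le\tau}[t|h|-t^2/(2K_v)]$. For such $t$,

$$(t-\bar F)|h|-\tfrac12Kh^2\le\frac{(t-\bar F)_+^2}{2K}\le\frac{t^2(1-\bar F/\tau)_+^2}{2K},$$

so (9) implies (5). If (9) fails, take $q=\tau/K_v$ and $h=-(\tau-\bar F)/K$. Then $q+h\in[-\ell_0,0]$, and (5) becomes $(\tau-\bar F)^2/K\le\tau^2/K_v$, which is false. ∎

### B. Two-Port Passivity and Transparency

A main goal of [7] is a controller that does not depend on the environment. Let the environment return a force $F_e$ and receive a velocity $\dot x_e$. For $k>0$ and $0<A<\bar F/2$, define the coupler energy $\Phi$ by

$$\Phi(0)=0,\qquad\Phi'(s)=Ks+A\operatorname{sat}(ks/A).$$

Choose $A'\in(A,\bar F-A)$, $0<\nu<r(A'-A)$ and $b_e>0$. Starting from $x_e=\theta=q$, apply

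$$
\dot x_e=\nu\operatorname{sat}\!\Big(\frac{\Phi'(q-x_e)-F_e}{\nu b_e}\Big),\qquad
\dot\theta=-r\big(\Phi'(q-x_e)-K(q-\theta)\big). \tag{10}
$$

**Theorem 4.** (a) Controller (10) satisfies (2). For every motion and every locally bounded measurable $F_e$,

$$\int_0^t(F\dot q-F_e\dot x_e)\,ds\ge\Phi(q(t)-x_e(t))\ge0.$$

At any equilibrium, $F=F_e$. If also $|F_e|\le A$, then $q-x_e=F_e/(K+k)$.

(b) Let a convex $V$ be passively renderable on an interval containing $[q_1,q_1+\ell+s]$, where $\ell,s>0$. If $V'(q_1)\le-A$ and $V'(q_1+\ell)\ge A$ for some $A>0$, then

$$2As\le\tfrac12K(\ell+s)^2+\bar F(\ell+s).$$

*Proof:* (a) Put $b=K(\theta-x_e)$. The argument of $r$ in (10) is $c+b$ with $|c|\le A$, and $\dot b=-K[r(c+b)+\dot x_e]$. The choice of $\nu$ makes $|b|\le A'$ invariant. The argument therefore stays in a compact subset of $(-\bar F,\bar F)$, which gives (2).

Next, $F-\Phi'=d(\dot q-\dot\theta)-d(-\dot\theta)$, so

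$$F\dot q-F_e\dot x_e-\dot\Phi=(F-\Phi')\dot q+(\Phi'-F_e)\dot x_e\ge0.$$

At equilibrium, $F=\Phi'=F_e$, and $|\Phi'|\le A$ occurs only in the linear range of $\Phi'$.

(b) Apply (5) at $q_1$ with $h=\ell+s$. By convexity, its left side is at least $2As$. ∎

By (a), the coupler can be arbitrarily stiff on $[-A,A]$ for any $A<\bar F/2$. The operator port is then passive under every well-posed passive termination, linear or not, with the speed at the environment port limited to $\nu$. Letting $\ell\to0$ and then $s\to0$ in (b) shows that arbitrarily stiff monotone coupling on $[-A,A]$ requires $A\le\bar F/2$. The force range in (a) is thus optimal.

## VII. Numerical Evaluations

For $K_v\ge K$, condition (9) is equivalent to the sizing rule

$$\bar F\ge\tau\big(1-\sqrt{K/K_v}\big).$$

Table I evaluates it. The first column uses $K=362$ N·m/rad and $K_v=408.5$ N·m/rad, the spring stiffness and the largest coupler stiffness without feed-forward reported for two-port passivity in [7].

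**Table I.** Threshold clutch level for a virtual wall

| $K_v/K$ | 1.13 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\bar F/\tau$ | 0.059 | 0.293 | 0.500 | 0.684 | 1 |

## VIII. Discussion

### A. Where Physical Damping Is Necessary

By Corollary 1, the undamped joints must dominate the corresponding block of $\nabla^2V$ at every loaded configuration. By eigenvalue interlacing, the number of damped joints is at least the number of positive eigenvalues of $\nabla^2V(q)-\operatorname{diag}(U_i''(\delta_i^*(q)))$, at every $q$. If the dampers are unlimited, the remaining entries of $\nabla^2V$ are unconstrained.

### B. The Cost of Limiting the Damper Force

A clutch makes the benefit of the damper depend on amplitude. By (8), the stiffness gained vanishes as the stroke grows, whatever admissible controller is used. A design certified by linear analysis therefore needs to be checked again when a clutch is added. Table I shows that a modest gain in stiffness needs only a weak clutch, while a nearly rigid wall needs one that carries nearly the whole wall force.

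### C. Limitations

Definition 1 allows arbitrarily fast operators and specifies only the steady-state force. We do not optimize transients, and the constructed controllers are not claimed to tolerate delay, model error or a prescribed torque limit. Potentials that pass the test without margin are not classified. For fixed $m\ge2$, we only locate the best factor in $[1/2,\,m/(2m-1)]$. The examples in Theorem 3(d) use widely separated joint time constants.

## IX. Conclusion

For admissible controllers, the collision test is necessary for passive steady-state rendering of a potential with SDEA. With a margin, it is sufficient for the ideal plant when at most one damper is force-limited. For several limited dampers with linear springs, it is sufficient after their limits are halved, and no larger factor works for all robots. The exact factor for each finite $m\ge2$ remains open.

## References

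[1] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, no. 1, pp. 65–88, 1988.

[2] G. Pratt and M. Williamson, "Series elastic actuators," in *Proc. IEEE/RSJ IROS*, 1995, pp. 399–406.

[3] H. Vallery *et al.*, "Compliant actuation of rehabilitation robots," *IEEE Robot. Autom. Mag.*, vol. 15, no. 3, pp. 60–69, 2008.

[4] A. Calanca, R. Muradore, and P. Fiorini, "Impedance control of series elastic actuators: Passivity and acceleration-based control," *Mechatronics*, vol. 47, pp. 37–48, 2017.

[5] F. E. Tosun and V. Patoglu, "Necessary and sufficient conditions for the passivity of impedance rendering with velocity-sourced series elastic actuation," *IEEE Trans. Robot.*, vol. 36, no. 3, pp. 757–772, 2020.

[6] C. U. Kenanoglu and V. Patoglu, "A fundamental limitation of passive spring rendering with series elastic actuation," *IEEE Trans. Haptics*, vol. 16, no. 4, pp. 456–462, 2023.

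[7] U. Mengilli, U. Caliskan, Z. O. Orhan, and V. Patoglu, "Two-port analysis of stability and transparency in series damped elastic actuation," arXiv:2011.00664, 2020.

[8] M. J. Kim, A. Werner, F. C. Loeffl, and C. Ott, "Enhancing joint torque control of series elastic actuators with physical damping," in *Proc. IEEE ICRA*, 2017, pp. 1227–1234.

[9] C. U. Kenanoglu and V. Patoglu, "Effect of inherent damping of the series elastic element on rendering performance and passivity of interaction control," *J. Dyn. Syst. Meas. Control*, vol. 147, no. 5, 2025.

[10] C. Ott, A. Albu-Schäffer, A. Kugi, and G. Hirzinger, "On the passivity-based impedance control of flexible joint robots," *IEEE Trans. Robot.*, vol. 24, no. 2, pp. 416–429, 2008.

[11] M. Keppler *et al.*, "Visco-elastic structure preserving impedance (VESπ) control for compliantly actuated robots," in *Proc. European Control Conf.*, 2018.

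[12] J. J. Abbott and A. M. Okamura, "Effects of position quantization and sampling rate on virtual-wall passivity," *IEEE Trans. Robot.*, vol. 21, no. 5, pp. 952–964, 2005.

[13] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[14] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[15] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837–842, 1934.

[16] J. E. Colgate, M. Stanley, and J. Brown, "Issues in the haptic display of tool use," in *Proc. IEEE/RSJ IROS*, 1995, pp. 140–145.

[17] R. J. Adams and B. Hannaford, "Stable haptic interaction with virtual environments," *IEEE Trans. Robot. Autom.*, vol. 15, no. 3, pp. 465–474, 1999.

[18] J. M. Danskin, *The Theory of Max-Min*. Springer, 1967.

[19] D. Gale and H. Nikaido, "The Jacobian matrix and global univalence of mappings," *Math. Ann.*, vol. 159, pp. 81–93, 1965.

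[20] J. Moré and W. Rheinboldt, "On P- and S-functions and related classes of n-dimensional nonlinear mappings," *Linear Algebra Appl.*, vol. 6, pp. 45–68, 1973.

## Appendix

### A. Proof of Lemma 1

*Rest.* Suppose the operator stops at $q$, so that $F_i\to\tau_i=\partial_iV(q)$. At an undamped joint, this gives $\delta_i\to\delta_i^*(q)$. At a damped joint, fix $\sigma>0$ and wait until $|F_i-\tau_i|<\sigma$ for good. Then $U_i'(\delta_i)>\tau_i+2\sigma$ forces $\dot\delta_i\le-\sigma/\operatorname{Lip}(d_i)$, and the symmetric statement holds below $\tau_i-2\sigma$. So again $\delta_i\to\delta_i^*(q)$.

Thus $\theta$ converges, and (2) gives $|\ddot\theta|\le C(1+|\dot\theta|)$. If $|\dot\theta(t)|\ge\sigma$, Gronwall's inequality keeps $\dot\theta$ within $|\dot\theta(t)|/2$ of $\dot\theta(t)$ for a time that depends only on $\sigma$ and $C$. Since $\theta$ converges, this cannot happen at arbitrarily late times. Hence $\dot\theta\to0$.

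*Transport.* Put $E(t)=\int_0^tF\cdot\dot q\,ds-V(q(t))$. By passivity, its infimum $E_*$ over all motions and times is finite. Choose a motion that ends at some $q_1$ with $E<E_*+\varepsilon/2$. Resting does not change $E$.

Move from $q_1$ to $\bar q$ in $N$ equal steps at constant velocity, each of duration $s=N^{-1/2}$. Before each step, rest until $|\delta-\delta^*(q)|\le s$ and $|\dot\theta|\le s$. During a step, $|\dot q|=O(s)$, and (2) bounds $\ddot\theta$ uniformly in $N$. So $\dot\delta$ and $\delta-\delta^*(q)$ are $O(s)$, and so is $F-\nabla V(q)$.

The total increase of $E$ is therefore $O(s)\,|\bar q-q_1|$, which is below $\varepsilon/2$ for large $N$. Finally, rest until $|\delta-\delta^*(\bar q)|\le\varepsilon$, and call this time $t_0$. Every continuation has $E(t)\ge E_*\ge E(t_0)-\varepsilon$, which is (6). ∎

### B. Proofs of Lemma 2 and Theorem 3(a)

During the displacement, $\int|\dot q|\,dt=|h|$. By (2) and Gronwall's inequality, $\dot\theta$ is bounded uniformly in $T\le1$, so $\theta$ moves by $O(T)$. The work on spring $i$ therefore tends to $W_i(\delta_i(t_0),h_i)$. The work against damper $i$ is at most $\bar F_i|h_i|$. This proves Lemma 2.

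For Theorem 3(a), apply Lemma 1 at $\bar q=q$ and continue with the displacement $h$. Let $T\to0$, and then $\varepsilon\to0$. ∎

### C. Proof of Theorem 3(b) and (c)

Write $q=(y,z,x)$ for the undamped, unlimited and limited coordinates. All maxima below range over the corresponding factors of $Q'$. An empty group of coordinates is omitted. In particular, if $m=0$, skip Steps 2 and 3 and set $\tilde D=0$.

**Step 1: Undamped joints.** Let $a$ stand for the undamped motor positions. Put $U^y(y-a)=\sum_{i\text{ undamped}}U_i(y_i-a_i)$ and

$$J(y',a,z,x)=V(y',z,x)-U^y(y'-a),\qquad P(a,z,x)=\max_{y'}J(y',a,z,x).$$

Let $\hat y$ be a maximizer, and put $\hat q=(\hat y,z,x)$ and $\hat\delta=\delta^*(\hat q)$. First-order optimality on a box holds coordinate by coordinate:

$$\big(U_i'(\hat\delta_i)-U_i'(\hat y_i-a_i)\big)(y_i'-\hat y_i)\le0.$$

By (3), it follows that $W_i(\hat\delta_i,y_i'-\hat y_i)\le U_i(y_i'-a_i)-U_i(\hat y_i-a_i)$. Insert this into the test from $\hat q$ to $(y',z,x+h)$:

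$$
J(y',a,z,x+h)\le P(a,z,x)+\sum_{i\text{ limited}}\big[W_i(\hat\delta_i,h_i)+\gamma\bar F_i|h_i|\big]-\mu|y'-\hat y|^2. \tag{11}
$$

Taking $h=0$ shows that $\hat y$ is unique. Let $\pi_1,\pi_2$ be two values of $(a,z,x)$, with maximizers $\hat y_1,\hat y_2$. Adding the two instances of (11) with $h=0$ gives

$$2\mu|\hat y_1-\hat y_2|^2\le\big[J(\hat y_1,\pi_1)-J(\hat y_2,\pi_1)\big]-\big[J(\hat y_1,\pi_2)-J(\hat y_2,\pi_2)\big].$$

The right side is at most $C|\pi_1-\pi_2|\,|\hat y_1-\hat y_2|$, because $\nabla_{y'}J$ is Lipschitz. So $\hat y$ is Lipschitz. By Theorem 1, $P$ has the Lipschitz gradient

$$
\partial_{a_i}P=U_i'(\hat y_i-a_i),\qquad\nabla_{z,x}P=\nabla_{z,x}V(\hat q). \tag{12}
$$

**Step 2: Limited joints.** Put $g_i=\gamma'\bar F_i$, where $\gamma<\gamma'<1$ in case (b) and $\gamma<\gamma'<1/2$ in case (c). For spring anchors $\varphi\in\mathbb R^m$, define

$$
D(a,z,x,\varphi)=\max_{x'}\Big\{P(a,z,x')-P(a,z,x)-\sum_i\big[W_i(x_i-\varphi_i,h_i)+g_i|h_i|\big]\Big\},
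$$

where $h=x'-x$. This is the largest gain from a collision against dampers with limits $g_i$. It is nonnegative and locally Lipschitz. Also define the force deficit

$$e_i=\partial_{x_i}P-U_i'(x_i-\varphi_i)=U_i'(\hat\delta_i)-U_i'(x_i-\varphi_i).$$

Each $e_i$ is globally Lipschitz, with some constant $\Lambda$. As a function of $\varphi_i$, it increases strictly from $-\infty$ to $\infty$.

Maximizing (11) over $y'$ shows that the expression in braces is at most

$$
\sum_i\big[W_i(\hat\delta_i,h_i)-W_i(x_i-\varphi_i,h_i)-(g_i-\gamma\bar F_i)|h_i|\big]. \tag{13}
$$

Put $\eta=(K_{\min}/K_{\max})\min_i(g_i-\gamma\bar F_i)$. Then $D$ has four properties.

(i) *$D=0$ when $|e|_\infty\le\eta$.* Indeed, $|\hat\delta_i-(x_i-\varphi_i)|\le|e_i|/K_{\min}$, so (3) makes (13) nonpositive.

(ii) *$|e_i+\partial_{x_i}D|\le g_i$ almost everywhere.* Indeed, $D+P-\sum_iU_i(x_i-\varphi_i)$ is a maximum of functions that depend on $x$ only through $-\sum_ig_i|x_i'-x_i|$.

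(iii) *If $m=1$, then almost everywhere on $\{e\ge0\}$,*

$$\partial_\varphi D\ge0,\qquad e+\partial_xD\ge\min\{e,g\},$$

*and the mirrored inequalities hold on $\{e\le0\}$.* Take an interior point of differentiability with $e\ge0$. If $D=0$ there, then $\nabla D=0$ and both inequalities hold. Otherwise any maximizer has $x'>x$, because (3) makes (13) negative for $h<0$. The expression in braces, with this $x'$ held fixed, is locally $C^1$ and touches $D$ from below. The gradients agree, so $e+\partial_xD=g$ and $\partial_\varphi D=U'(x'-\varphi)-U'(x-\varphi)>0$. The case $e\le0$ is symmetric.

(iv) *In case (c), $D$ is convex in $\varphi$.* For a linear spring, $W_i(x_i-\varphi_i,h_i)$ is affine in $\varphi_i$.

**Step 3: Smoothing.** Let $\tilde D$ be the convolution of $D$, in all its variables, with a smooth probability density supported in the ball of radius $\rho$. Choose $\rho$ so small that:

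- $\tilde D$ is defined for $(z,x)$ in a neighborhood of the corresponding factor of $Q$;
- $\Lambda\rho\le\eta/8$;
- $\tilde g_i=g_i+\Lambda\rho$ is below $\bar F_i$ in case (b), and below $\bar F_i/2$ in case (c).

Put $c_i=e_i+\partial_{x_i}\tilde D$. Since $e_i$ differs from its central value by at most $\Lambda\rho$ on the averaging ball, properties (i)–(iv) give the following.

(D1) $\tilde D\ge0$, and $\tilde D=0$ when $|e|_\infty\le\eta/2$. Wherever $\tilde D$ vanishes, so does its gradient.

(D2) $|c_i|\le\tilde g_i$.

(D3) If $m=1$, then $\operatorname{sign}c=\operatorname{sign}e$ and $e\,\partial_\varphi\tilde D\ge0$.

(D4) In case (c), $\tilde D$ is convex in $\varphi$.

For (D3), note that $c=e$ when $|e|\le\eta/2$. When $e>\eta/2$, we have $e\ge3\eta/8$ on the averaging ball. Since $g\ge\eta$, property (iii) gives $c\ge3\eta/8-\eta/8>0$ and $\partial_\varphi\tilde D\ge0$. The case $e<-\eta/2$ is symmetric.

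**Step 4: Controller.** Define the storage function

$$S(q,a,\varphi)=U^y(y-a)+P(a,z,x)+\tilde D(a,z,x,\varphi).$$

Then $S\ge V(q)$ and $\partial_{x_i}S=U_i'(x_i-\varphi_i)+c_i$. Command the motor velocities

$$
\dot\theta_i=\dot a_i=-\partial_{a_i}S\quad(\text{undamped}),\qquad
\dot\theta_i=-r_i\big(\partial_{q_i}S-U_i'(q_i-\theta_i)\big)\quad(\text{damped}). \tag{14}
$$

In case (b), $\varphi$ is the position of the limited motor. In case (c), $\varphi$ is a controller state with

$$\dot\varphi_i=-\nu\operatorname{sat}(\partial_{\varphi_i}S),\qquad0<\nu<\min_ir_i(\bar F_i/2-\tilde g_i).$$

Start from $\theta=q^0-\delta^*(q^0)$, with $\varphi$ equal to the limited motor positions. At this state the test gives $\hat y=y$. Hence $e=0$, $S=V(q^0)$, and all commanded velocities vanish.

**Step 5: Boundedness and admissibility.** We give the arguments for upper bounds. Those for lower bounds are symmetric, and no threshold depends on the motion.

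*Undamped motors.* For large $a_i$, the function $J$ increases in $y_i'$, so $\hat y_i$ is the upper end of its interval. Then $P$ depends on $a_i$ only through an additive term, which cancels in $D$. By (12), $\partial_{a_i}S=U_i'(\hat y_i-a_i)-U_i'(y_i-a_i)>0$, and so $\dot a_i<0$.

*Anchors in case (b).* Here (14) reads $\dot\varphi=-r(c)$, which is defined by (D2). By (D3), it is negative for large $\varphi$.

*Anchors in case (c).* For large $\varphi_i$, the expression maximized in $D$ increases in $x_i'$, since $\nabla_xP$ is bounded. So $x_i'$ is the upper end of its interval, and $D$ is nondecreasing in $\varphi_i$. Hence $\dot\varphi_i\le0$ for large $\varphi_i$.

*Limited motors in case (c).* Put $b_i=K_i(\theta_i-\varphi_i)$. The argument of $r_i$ in (14) is $c_i+b_i$, and

$$\dot b_i=-K_i\,[\,r_i(c_i+b_i)+\dot\varphi_i\,].$$

By the choice of $\nu$, this is negative at $b_i=\bar F_i/2$. Hence $|b_i|\le\bar F_i/2$, and $|c_i+b_i|\le\tilde g_i+\bar F_i/2<\bar F_i$. This is where the factor $1/2$ is used.

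*Unlimited motors.* Since $a$ and $\varphi$ are bounded, so is $\partial_{z_i}S$. Then (14) gives $\dot\theta_i<0$ for large $\theta_i$.

The state therefore remains in a compact set on which the right sides of the controller equations are Lipschitz. Solutions exist for all time, depend causally on the motion, and satisfy $|\ddot\theta|\le C(1+|\dot q|)$. The controller is admissible, and its torque follows from (1).

**Step 6: Passivity.** At an undamped joint, $F_i=\partial_{q_i}S$. At a damped joint, (14) gives

$$
F_i-\partial_{q_i}S=d_i(\dot q_i-\dot\theta_i)-d_i(-\dot\theta_i), \tag{15}
$$

whose product with $\dot q_i$ is nonnegative. Also $\nabla_aS\cdot\dot a\le0$. Finally, $\nabla_\varphi S\cdot\dot\varphi\le0$, by (D3) in case (b) and by construction in case (c). Thus $\dot S\le F\cdot\dot q$, which gives (7).

**Step 7: Convergence at rest.** Let $q$ be constant. Then $(a,\varphi)$ follows a bounded solution of an autonomous system along which $S$ does not increase. By LaSalle's principle, $\nabla_aS=0$ and $\nabla_\varphi S\cdot\dot\varphi=0$ on its limit set, which is compact and invariant. We claim that $\tilde D=0$ on this set.

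In case (b), $a$ is constant along each orbit in the limit set. By (D3), the scalar equation $\dot\varphi=-r(c)$ has a single equilibrium, at $e=0$. Its only orbit that is bounded for all real times is this equilibrium, where $\tilde D=0$.

In case (c), $\nabla_\varphi\tilde D=0$ on the limit set. By (D4), $\varphi$ minimizes $\tilde D$. The minimum is zero, since some $\varphi$ gives $e=0$.

So $\nabla\tilde D=0$ on the limit set in both cases. Then $\nabla_aS=0$ and (12) give $\hat y=y$. This maximizer is interior, because $Q$ lies in the interior of $Q'$. Hence $U_i'(y_i-a_i)=\partial_iV(q)$ at the undamped joints, and (12) gives $\nabla_qS=\nabla V(q)$. By (15), $F=\nabla_qS$ at rest. Therefore $F\to\nabla V(q)$. ∎

### D. Proof of Theorem 3(d)

**Step 1: The example.** Choose positive constants, in this order, such that

$$\frac m{2m-1}<\kappa<\min\{\gamma,1\},\qquad\kappa(1+3\alpha)\le\gamma,\qquad6m\eta<(2m-1)\kappa-m,$$

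$$Y:=2\varepsilon(1+1/\eta)^m<\min\{\alpha,\eta/3\},\qquad\lambda\log m\le\varepsilon.$$

Note that $\eta<1/6$. Take $d_i=\operatorname{sat}$, so that $\bar F_i=1$, and take $K_m=\eta$ and $K_i=\eta^2K_{i+1}/4$. Let $Q=[-\alpha,1]^m$, $Q'=[-2\alpha,1+\alpha]^m$, and

$$V(q)=\kappa R(q)+\kappa\lambda\log\sum_ie^{-q_i/\lambda},\qquad R(q)=\frac1{m-1}\sum_{i\ne j}q_iq_j,$$

where the last sum is over ordered pairs.

**Step 2: $V$ passes the test.** Write $\operatorname{osc}h=\max_ih_i-\min_ih_i$. We claim that

$$
R(h)+\operatorname{osc}h\le\|h\|_1\quad\text{on }[-1,1]^m. \tag{16}
$$

On each orthant, the left side minus the right side is convex in each coordinate separately. It is therefore enough to check $h\in\{-1,0,1\}^m$. Let $s$ entries be nonzero.

- If they have the same sign, then $R=s(s-1)/(m-1)$. For $0<s<m$, this gives $R\le s-1$, while $\operatorname{osc}h=1$. For $s\in\{0,m\}$, we have $R=s$ and $\operatorname{osc}h=0$.
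- If both signs occur, then $R\le(s-2)^2/(m-1)\le s-2$ and $\operatorname{osc}h=2$.

This proves (16).

Under a displacement $h$, the logarithmic term of $V$ increases by at most $\kappa\max_i(-h_i)$. Its gradient is $-\kappa$ times a probability vector. The sides of $Q'$ have length $1+3\alpha$, so rescaling (16) gives

$$V(q+h)-V(q)-\nabla V(q)\cdot h\le\kappa\,[R(h)+\operatorname{osc}h]\le\kappa(1+3\alpha)\|h\|_1\le\gamma\|h\|_1$$

on $Q'$. Thus $V$ passes $\mathrm T(\gamma,K_1/2)$ on $Q'$.

**Step 3: The operator's strategy.** Suppose that an admissible controller passively renders $V$ on $Q$. Apply Lemma 1 at $\bar q=0$. Since $V(0)\le\varepsilon$, every continuation satisfies

$$
\int_{t_0}^tF\cdot\dot q\,ds\ge V(q(t))-2\varepsilon. \tag{17}
$$

Write $p_i=K_i\delta_i$ for the spring forces. Initially, $p_i\le-\kappa/m+K_i\varepsilon\le1$.

The operator runs phases $j=1,\dots,m$, of durations $T_j=2/(\eta K_j)$. In phase $j$, each joint is assigned a level $\bar p_i$ and a rate $\rho_i$.

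| Joint | Level $\bar p_i$ | Rate $\rho_i$ |
|---|---|---|
| $i<j$ | $-\kappa+3\eta$ | $1$ |
| $i=j$ | $-\kappa+3\eta$ | $-\eta$ |
| $i>j$ | $1$ | $0$ |

Each phase is divided into $N$ equal steps. On the step that starts at $t_k$, the operator uses the constant velocity

$$\dot q_i=\begin{cases}\min\{0,\ \dot\theta_i(t_k)+\rho_i\},&p_i(t_k)\ge\bar p_i,\\0,&\text{otherwise.}\end{cases}$$

Causality makes this motion well defined. All coordinates are nonincreasing. The operator would stop if the total travel $\|q\|_1$ reached $\alpha$, but Step 4 shows that it does not.

The total duration is fixed, and $|\dot q|\le|\dot\theta(t_k)|+\sqrt m$. Apply Gronwall's inequality, with (2), to the running maximum of $|\theta|+|\dot\theta|$. This bounds $\theta$, $\dot\theta$, $\ddot\theta$ and $\dot q$ independently of $N$.

Consequently, on a step that starts with $p_i\ge\bar p_i$,

$$
\dot\delta_i\le\rho_i+O(1/N), \tag{18}
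$$

with equality up to $O(1/N)$ if joint $i$ moves. A moving joint therefore has $F_i\ge\bar p_i+\rho_i-O(1/N)$. For large $N$, the moving joints in phase $j$ satisfy

$$
F_j\ge-\kappa+\eta,\qquad F_i\ge\eta\quad(i\ne j). \tag{19}
$$

**Step 4: Passivity keeps the operator almost still.** Let $Y_{j-1}$ be the total travel before phase $j$, with $Y_0=0$. At any time in phase $j$, let $X$ be the total travel within this phase, and let $\xi$ be the part due to joint $j$.

By (19), the work since $t_0$ is at most $Y_{j-1}+\kappa\xi-\eta X$. All coordinates of $q$ are nonpositive, so $R(q)\ge0$ and

$$V(q)\ge\kappa\max_i(-q_i)\ge\kappa\xi.$$

Then (17) gives $\eta X\le Y_{j-1}+2\varepsilon$, that is,

$$Y_{j-1}+X+2\varepsilon\le(1+1/\eta)(Y_{j-1}+2\varepsilon).$$

By induction, the total travel stays below $Y<\alpha$. All phases are therefore completed inside $Q$, and by (19) their total work is at most $Y$.

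**Step 5: The springs become loaded.** We apply (18) to the three stages of joint $i$.

- Before phase $i$, it keeps $p_i\le1+O(1/N)$.
- During phase $i$, it makes $p_i$ fall at rate at least $\eta K_i-O(1/N)$ on every step that starts at or above the level. Since $\eta K_iT_i=2>1+\kappa$, the phase ends with $p_i\le-\kappa+3\eta+O(1/N)$.
- Afterwards, $p_i$ exceeds this level by at most $K_i\sum_{j>i}T_j+O(1/N)$, and $K_i\sum_{j>i}T_j\le\eta$ by the choice of the stiffnesses.

After the last phase, $p_i\le-\kappa+4\eta+O(1/N)$ for every $i$.

**Step 6: The collision.** The operator now makes the displacement $h=(1,\dots,1)$, which ends in $Q$. By Lemma 2, the upper limit of its work is at most $\sum_i(p_i+K_i/2+1)$. For large $N$ and a short enough collision, the work is therefore at most $m(1-\kappa+5\eta)$.

The final coordinates lie in $[1-Y,1]$, so the final value of $V$ is at least

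$$\kappa m(1-Y)^2-\kappa\ge\kappa(m-1)-2mY.$$

Inserting these estimates into (17), and using $2\varepsilon\le Y<\eta/3$ and $m\ge2$, gives

$$(2m-1)\kappa-m\le5m\eta+(2m+1)Y+2\varepsilon\le6m\eta.$$

This contradicts the choice of $\eta$. ∎

### E. Proof of Corollary 1

For necessity, apply Theorem 3(a) with $h$ supported on the undamped coordinates. A second-order expansion gives $H\succeq0$ in the interior of $Q$, and hence on $Q$.

For sufficiency, enlarge $Q$ slightly to a box $Q'$ on which $H\succ0$. Since $m=0$, the test constrains only displacements of $y$, so fix $z$.

Consider the map $G(y)=y-\delta_y^*(y,z)$, where $\delta_y^*$ collects the undamped components of $\delta^*$. Its Jacobian is $\operatorname{diag}(U_i''(\delta_i^*))^{-1}H$, whose principal minors are all positive.

Fix $y$, put $a=G(y)$, and let $\hat y$ maximize $V(\cdot,z)-U^y(\cdot-a)$. First-order optimality on the box gives

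$$\big(\delta_i^*(\hat y,z)-(\hat y_i-a_i)\big)(y_i-\hat y_i)\le0$$

for every undamped $i$. Equivalently, $(G_i(\hat y)-G_i(y))(\hat y_i-y_i)\le0$ for every such $i$. Theorem 2 then forces $\hat y=y$.

Thus (4) with $\mu=0$ holds strictly for every nonzero displacement of $y$. For small $h$, its slack is at least a fixed multiple of $|h|^2$, because $H\succ0$ on the compact box $Q'$. For all other $h$, the same holds by compactness. So $V$ passes $\mathrm T(\gamma,\mu)$ on $Q'$ for some $\mu>0$ and every $\gamma>0$, and Theorem 3(b) applies. ∎
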